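# Distributional Robustness at the Cost of Ordinary Training: A Sharp Threshold for Non-Convex Group DRO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally Robust Optimization (DRO) trains a model against adversarial weights on groups of data. For non-convex losses and a KL penalty of strength $\lambda$, the optimizer ALSO of Feoktistov et al. (2025) has a guarantee of $O(\lambda^{-4}\varepsilon^{-4})$ calls to a bounded-variance oracle for reaching an $\varepsilon$-stationary point. The best general minimax methods need $O(\lambda^{-1}\varepsilon^{-4})$ calls, and this rate was recently proved optimal for nonconvex–strongly-concave problems. We show that DRO is strictly easier. We introduce LALSO, the Look-Ahead Loss Scaling Optimizer, which combines a coordinate-wise Adam-type step with loss evaluations at a look-ahead point. Under assumptions implied by those of ALSO, and for $\lambda\gtrsim\varepsilon^2$, it needs $O(\varepsilon^{-4}+\lambda^{-5/4}\varepsilon^{-7/2})$ calls. Robust training therefore has the complexity of non-robust training whenever $\lambda\gtrsim\varepsilon^{2/5}$. A lower bound for all randomized algorithms shows that this threshold is sharp, and that the second term cannot in general be improved by more than logarithmic factors.

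## 1 Introduction

A model is usually trained by minimizing its average loss. For a smooth non-convex loss and stochastic gradients of bounded variance, finding an $\varepsilon$-stationary point takes $\Theta(\varepsilon^{-4})$ oracle calls (Ghadimi and Lan, 2013; Arjevani et al., 2023). When the data fall into $c$ heterogeneous groups with losses $F_1,\dots,F_c$, DRO replaces the average by a penalized worst case:

$$
\min_{\theta\in\mathbb R^d}\Big\{\Phi(\theta):=\max_{\pi\in\mathcal D}h(\theta,\pi)\Big\},\qquad
h(\theta,\pi):=\sum_{i=1}^c\pi_iF_i(\theta)-\lambda\,\mathrm{KL}[\pi\|\hat\pi].\tag{1}
$$

Here $\mathcal D=\Delta_{c-1}\cap U$ is the part of the simplex inside an uncertainty set $U$. Feoktistov et al. (2025) proposed ALSO, an adaptive method for (1), and gave a non-convex convergence theorem for it. That theorem and the later literature leave three issues open.

- **The cost of robustness.** In the known bounds for this oracle, a power of $1/\lambda$ multiplies the leading term $\varepsilon^{-4}$.
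- **Batch size and momentum.** The theorem for ALSO uses batches of order $\varepsilon^{-2}$ and momentum $\beta_1=O(\varepsilon)$. Its proof treats a scalar step size computed from an independent copy of the run.
- **Optimality.** Existing minimax lower bounds concern general objectives. They do not take into account that the losses in (1) enter linearly in $\pi$.

Our contributions are the following.

- **Optimizer.** LALSO (Algorithm 2) makes three oracle calls per iteration and never reuses a sample. It has coordinate-wise adaptive steps and momentum close to one.
- **Upper bound.** LALSO needs $O(\varepsilon^{-4}+\lambda^{-5/4}\varepsilon^{-7/2})$ calls (Theorem 1). The leading term is that of SGD on a single smooth loss.
- **Lower bound.** The second term is necessary, and the threshold $\lambda\approx\varepsilon^{2/5}$ at which it takes over is sharp (Theorem 2 and Corollary 3).

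## 2 Background

Problem (1) is nonconvex–strongly-concave, with a condition number of order $1/\lambda$. The table lists the leading stochastic terms known for bounded-variance oracles. All parameters except $\lambda$ and $\varepsilon$ are fixed, and $\varepsilon^2\lesssim\lambda\lesssim1$.

| Method | Oracle calls |
|---|---|
| ALSO (Feoktistov et al., 2025) | $\lambda^{-4}\varepsilon^{-4}$ |
| SGDA (Lin et al., 2020) | $\lambda^{-3}\varepsilon^{-4}$ |
| Smoothed GDA (Yang et al., 2022) | $\lambda^{-2}\varepsilon^{-4}$ |
| SAPD+ (X. Zhang et al., 2022), SPDE (H. Zhang et al., 2026), Wu et al. (2026) | $\lambda^{-1}\varepsilon^{-4}$ |
| **LALSO (Theorem 1)** | $\varepsilon^{-4}+\lambda^{-5/4}\varepsilon^{-7/2}$ |

For general minimax problems, Li et al. (2021) proved a lower bound of order $\lambda^{-1/3}\varepsilon^{-4}$. Zhou (2026) and S. Zhang et al. (2026) raised it to $\lambda^{-1}\varepsilon^{-4}$ for zero-respecting algorithms, and Wu et al. (2026) did so for all randomized algorithms. Any further progress on (1) must therefore use its structure.

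## 3 Problem Statement

Write $F=(F_1,\dots,F_c)$, and let $\|\cdot\|$ be the Euclidean norm. The objective of Feoktistov et al. (2025) is the case

$$F_i(\theta)=\frac cn\sum_{j=1}^{n_i}f_{i,j}(\theta)+\frac\tau2\|\theta\|^2 .$$

**Assumption 1.** The set $\mathcal D\subseteq\Delta_{c-1}$ is nonempty, closed and convex, and $\hat\pi$ has positive entries. The starting point satisfies $\Phi(\theta^0)-\inf\Phi\le\Delta_\Phi$.

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz, and $\|\nabla F_i(\theta)-\nabla F_j(\theta)\|\le2K$ for all $i,j,\theta$.

**Assumption 3.** An oracle call at $(\theta,\pi)\in\mathbb R^d\times\mathcal D$ returns $g(\theta,\pi)$ and $p(\theta)$. Conditionally on the past, they are unbiased for $\nabla_\theta h(\theta,\pi)$ and $F(\theta)$, and for some $q\in[2,\infty)$,

$$\mathbb E\|g(\theta,\pi)-\nabla_\theta h(\theta,\pi)\|^2\le\sigma_\theta^2,\qquad(q-1)\,\mathbb E\|p(\theta)-F(\theta)\|_q^2\le\sigma_\pi^2 .$$

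The assumptions used for ALSO imply these, with the same $L$ and $K$, with $q=2$, and with $\sigma_\theta=\sigma_\pi=\sigma$. Indeed, $\nabla_\pi h$ and $F$ differ by a known vector. The choice $q\approx\log c$ also covers noise that is controlled only in the $\ell_\infty$ norm, at the price of a factor $O(\log c)$ in $\sigma_\pi^2$.

We take all these bounds to be positive and put

$$\kappa:=1+\frac{K^2}{\lambda L},\qquad\pi(u):=\arg\max_{\pi\in\mathcal D}\big\{\langle\pi,u\rangle-\lambda\,\mathrm{KL}[\pi\|\hat\pi]\big\}.$$

When $\mathcal D$ is the whole simplex, $\pi(u)$ is the softmax of $\log\hat\pi+u/\lambda$.

**Definition 1.** A random point $\hat\theta$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\varepsilon^2$.

## 4 Look-Ahead Loss Tracking

We first describe the update of the weights. The ideal weights at $\theta_t$ are $\pi(F(\theta_t))$, so it is enough to maintain an estimate $u_t\approx F(\theta_t)$. A slow moving average of observed losses has little noise, but it lags behind the iterate. Wang et al. (2017) removed such a lag by sampling at an extrapolated point. We use a version of their idea in which the extrapolation distance is capped.

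**Algorithm 1: $\mathrm{Track}(u_t,\theta_t,\theta_{t+1})$, with rate $\eta\in(0,1]$ and radius $R$**

1. Set $\delta_t=\theta_{t+1}-\theta_t$ and $\omega_t=\min\{1,\max\{\eta,\|\delta_t\|/R\}\}$.
2. Using two fresh calls, return
$$u_{t+1}=(1-\eta)u_t+\omega_t\,p(\theta_t+\delta_t/\omega_t)-(\omega_t-\eta)\,p(\theta_t).$$

**Discussion.** On the simplex, this is an entropic ascent step with negative momentum $\omega_t/\eta-1$, so it has the same form as the weight update of ALSO. The main difference is that the first loss is evaluated ahead of the iterate. The cap makes the bias linear in $\|\delta_t\|$ instead of quadratic (Lemma 5). For this reason, second moments of the noise suffice and the steps need no clipping.

## 5 LALSO – Look-Ahead Loss Scaling Optimizer

We combine Algorithm 1 with the Nesterov form of Adam (Kingma and Ba, 2015; Dozat, 2016). Fix a stabilizer $b>0$ and a cap $G\ge0$ for the second-moment estimate, and let $\rho=1+G^2/b^2$. For a target level $\nu\in(0,\lambda]$, set

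$$
a=\frac{10^{-12}}{\rho^2}\min\Big\{\frac1{\sqrt\kappa},\ \frac{L\nu}{\sigma_\theta^2},\ \frac{\lambda^{5/4}\nu^{3/4}}{\sigma_\pi^2}\Big\},\qquad
\eta=\min\Big\{a,\frac{\lambda\nu}{\sigma_\pi^2}\Big\},\qquad R^2=\frac{\sigma_\pi\sqrt\eta}{L},\tag{2}
$$

$$\beta_1=(1-a)^2,\qquad\beta_2\in[\beta_1,1]\ \text{arbitrary},\qquad\gamma=\frac{8\rho a^2}{L(1-\beta_1)},\qquad M=\lceil8/a\rceil .$$

Operations on vectors below are coordinate-wise.

**Algorithm 2: $\mathrm{LALSO}(\theta_0,w_0,\nu,N)$**

*Initialization:* $m_0=v_0=0$, $d_0=\mathbf 1$, and $u_0$ is the mean of $\lceil1/\eta\rceil$ calls $p(\theta_0)$.

*For* $t=0,\dots,NM-1$, with epoch index $k=\lfloor t/M\rfloor$:

1. $g_t=g(\theta_t,\pi(u_t))+2L(\theta_t-w_k)$.
2. $m_{t+1}=\beta_1m_t+(1-\beta_1)g_t$. If $M$ divides $t+1$, set $m_{t+1}=0$ instead.
3. $v_{t+1}=\beta_2v_t+(1-\beta_2)\min\{g_t^2,G^2\}$ and $d_{t+1}=\sqrt{1+v_{t+1}/b^2}$.
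4. $\theta_{t+1}=\theta_t-\gamma\big(\beta_1m_{t+1}/d_{t+1}+(1-\beta_1)g_t/d_t\big)$.
5. $u_{t+1}=\mathrm{Track}(u_t,\theta_t,\theta_{t+1})$.
6. If $M$ divides $t+1$, set $w_{k+1}=\theta_{t+1}$.

**Discussion.** Line 1 adds weight decay towards an anchor $w_k$, as in proximally guided methods (Rafique et al., 2022; X. Zhang et al., 2022). At the end of each epoch the anchor moves and the momentum is cleared. The loss estimate is kept. Its memory $1/\eta$ may span many epochs, and this is the source of the improvement.

### 5.1 Convergence of LALSO

We use one long run followed by a cool-down with decreasing step sizes. Let $\nu=\varepsilon^2/(2\cdot10^5L)$ and $N=\lceil\Delta_\Phi/\nu\rceil$.

- *Main run.* Run $\mathrm{LALSO}(\theta^0,\theta^0,\nu,N)$, and draw $w$ uniformly from $w_0,\dots,w_{N-1}$.
- *Cool-down.* Put $\hat\theta_0=w$ and $J=\lceil\log_2\kappa\rceil$. For $j=1,\dots,J$, let $\hat\theta_j$ be the last iterate of $\mathrm{LALSO}(\hat\theta_{j-1},w,2^{-j}\nu,1)$. Output $\hat\theta=\hat\theta_J$.

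**Theorem 1.** Let Assumptions 1–3 hold, and let $\varepsilon^2\le\lambda L$. Then $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\varepsilon^2$, and the total number of oracle calls is

$$
O\left(\frac{L\Delta_\Phi\sigma_\theta^2}{\varepsilon^4}
+\frac{L^{7/4}\Delta_\Phi\sigma_\pi^2}{\lambda^{5/4}\varepsilon^{7/2}}
+\frac{\sqrt\kappa\,L\Delta_\Phi}{\varepsilon^2}
+\frac{\kappa}{\varepsilon^2}\Big(\sigma_\theta^2+\frac{L\sigma_\pi^2}\lambda\Big)
+\sqrt\kappa\log(2\kappa)\right).\tag{3}
$$

The hidden constant depends only on the user-chosen ratio $\rho$.

The proof is in Appendix A.

**Discussion.** In the usual convention $K,\lambda\le L$ and $\sigma_\theta=\sigma_\pi=\sigma$, the optimal complexity of general minimax problems is (Wu et al., 2026)

$$\widetilde\Theta\left(\frac L\lambda\cdot\frac{L\Delta_\Phi\sigma^2}{\varepsilon^4}+\sqrt{\frac L\lambda}\cdot\frac{L\Delta_\Phi}{\varepsilon^2}+\frac{L^2\sigma^2}{\lambda^2\varepsilon^2}\right),$$

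plus a dual initialization cost. Bound (3) keeps the last two terms. In the first, it replaces the factor $L/\lambda$ by

$$1+\frac L\lambda\Big(\frac{\varepsilon^2}{\lambda L}\Big)^{1/4}.$$

This is never larger in order, and it tends to $1$ as $\varepsilon\to0$. Unlike the bound for ALSO, (3) does not involve the initial dual divergence.

The exponents have a simple interpretation. The losses must be known to accuracy $\delta\approx\varepsilon\sqrt{\lambda/L}$, which costs $\sigma_\pi^2/\delta^2$ calls. Earlier proximal methods pay this price each time the iterate moves by $\varepsilon/L$. With extrapolation it is paid once per distance $\sqrt{\delta/L}$. Over a path of length $\Delta_\Phi/\varepsilon$, this gives the second term of (3).

### 5.2 Optimality of LALSO

The first term of (3) is necessary. Arjevani et al. (2023) prove that, when $\varepsilon^2$ is at most a small multiple of $L\Delta_\Phi$, every randomized algorithm needs $\Omega(L\Delta_\Phi\sigma_\theta^2\varepsilon^{-4})$ calls to reach expected gradient norm $\varepsilon$ on some $L$-smooth function with initial gap $\Delta_\Phi$, exact values and gradient variance $\sigma_\theta^2$. Their setting is (1) with identical groups. The next theorem concerns the second term.

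**Theorem 2.** There is a numerical constant $C_0$ with the following property. Let $q\ge2$, let $c$ be even, and suppose that

$$
\varepsilon^2\le\frac{\lambda L}{C_0},\qquad
C_0\log\Big(2+\frac{L\sigma_\pi^2}{\lambda\varepsilon^2}\Big)\le c\le\frac{K^2}{C_0\lambda L},\qquad
\frac{L\Delta_\Phi}{\varepsilon^2}\ge C_0\max\Big\{\Big(\frac{\lambda L}{\varepsilon^2}\Big)^{1/4},\frac{\sigma_\pi}{\sigma_\theta}\sqrt{\frac L\lambda}\Big\}.
$$

Put $\varsigma=\sigma_\pi/((q-1)c^{1/q})$. For every randomized algorithm that makes at most

$$
\frac{\Delta_\Phi}{C_0}\min\left\{\frac{L^{7/4}\varsigma^2}{\lambda^{5/4}\varepsilon^{7/2}},\ \frac{\sqrt c\,L^{3/2}\varsigma\,\sigma_\theta}{\lambda^{1/2}\varepsilon^4}\right\}-1\tag{4}
$$

calls, there is an instance with $c$ groups, satisfying Assumptions 1–3, on which its output is not $\varepsilon$-stationary. In this instance $\hat\pi$ is uniform and lies in the relative interior of $\mathcal D$.

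**Corollary 3.** Fix $L,K,\Delta_\Phi,\sigma_\theta,\sigma_\pi$ and $\alpha\in(0,2)$. Let $\lambda=\varepsilon^\alpha$ and $\varepsilon\to0$. Consider the optimal worst-case number of calls over all $d$, $c$ and $\mathcal D$.

1. For $q=2$, which is the noise model of ALSO, this number is:
   - $\Theta(\varepsilon^{-4})$ if $\alpha\le2/5$;
   - $\widetilde\Theta(\varepsilon^{-7/2-5\alpha/4})$ if $2/5<\alpha\le2/3$;
   - $\Omega(\varepsilon^{-4-\alpha/2})$ if $\alpha>2/3$.

   In particular, it is $O(\varepsilon^{-4})$ if and only if $\alpha\le2/5$.
2. If $q$ may depend on the instance, this number is $\widetilde\Theta(\varepsilon^{-\max\{4,\,7/2+5\alpha/4\}})$ for every $\alpha\in(0,2)$.

Both results are proved in Appendix B.

**Discussion.** The hard instance is a sequence of long corridors separated by doors. Each door opens only near a hidden sign vector. That vector appears in the group losses, with amplitude $\delta$, only after the previous corridor has been entered. Smoothness allows this amplitude to build up over a corridor of length $\sqrt{\delta/L}$, which is the look-ahead distance in the upper bound.

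## 6 Limitations

LALSO is a modification of ALSO, and we do not claim (3) for the unmodified method. The theorem assumes known problem parameters, and its numerical constants are not optimized. It permits adaptive steps but does not show that they help. We report no experiments.

Theorem 2 uses a small uncertainty set and allows queries only at feasible weights. It does not exclude faster rates when $\mathcal D$ is the whole simplex. For $q=2$ and $\lambda\ll\varepsilon^{2/3}$, our two bounds do not match.

Finally, optimality refers to the oracle of Assumption 3. If one can evaluate the same sample at two points and the samples are smooth, variance reduction gives rates of order $\varepsilon^{-3}$ for fixed $\lambda$ (Luo et al., 2020; H. Zhang et al., 2026).

## 7 Related Work

**Compositional optimization.** Sampling inner values at extrapolated points is due to Wang et al. (2017). The same device for gradients is called implicit gradient transport (Arnold et al., 2019). Cutkosky and Mehta (2020) used it to obtain the rate $\varepsilon^{-7/2}$ for minimization with a Lipschitz Hessian. Chen et al. (2021) track inner values with a difference correction. Our analysis adds the capped look-ahead and a potential that treats the tracking error as a shift of the objective. This potential uses the convexity of the outer function and gives the sharp dependence on $\lambda$.

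**Minimax methods and lower bounds.** Solving proximal subproblems coarsely and refining only one of them follows X. Zhang et al. (2022) and Wu et al. (2026). Step 1 of Lemma 7 is the standard analysis of accelerated stochastic approximation (Lan, 2012). Chains of hidden directions come from Carmon et al. (2020) and Arjevani et al. (2023). Our chain has two length scales, and its secret is carried by the loss values.

## 8 Conclusion

For non-convex group DRO with a bounded-variance oracle, the condition number need not multiply the $\varepsilon^{-4}$ term. Evaluating losses at a look-ahead point reduces the main cost of robustness to an additive term $\lambda^{-5/4}\varepsilon^{-7/2}$. This term is necessary in the worst case, and it is dominated by the cost of ordinary training when $\lambda\gtrsim\varepsilon^{2/5}$.

---

## Appendix A. Convergence of LALSO

### A.1 Definitions

Let $\varphi(u)=\max_{\pi\in\mathcal D}\{\langle\pi,u\rangle-\lambda\mathrm{KL}[\pi\|\hat\pi]\}$, so that $\Phi=\varphi\circ F$. For an anchor $w$ and a shift $e\in\mathbb R^c$, define

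$$P_w(\theta,e)=\varphi(F(\theta)+e)+L\|\theta-w\|^2 .$$

By Lemma 4 below, $P_w(\cdot,0)$ has a unique minimizer $\theta^*$. Put $\pi^*=\pi(F(\theta^*))$ and

$$\Psi_w(\theta,e)=P_w(\theta,e)-\langle\pi^*,e\rangle-P_w(\theta^*,0),\qquad\mathrm{gap}_w(\theta)=\Psi_w(\theta,0).$$

For a positive vector $d$, write $\|x\|_d^2=\sum_jd_jx_j^2$. Let $s=\gamma(1-\beta_1)=8\rho a^2/L$ and $\mu=a^2/s=L/(8\rho)$. The choice (2) gives

$$
\eta\le a\le\tfrac14,\qquad3\kappa Ls\le1,\qquad s\sigma_\theta^2\le a\nu,\qquad\eta\sigma_\pi^2\le\lambda\nu,\qquad\frac{a^2\sigma_\pi}{\lambda\eta^{3/2}}\le\frac{10^{-6}}\rho.\tag{5}
$$

Only the last inequality needs comment. If $\eta=a$, its left side is $\sqrt a\,\sigma_\pi/\lambda\le10^{-6}\rho^{-1}(\nu/\lambda)^{3/8}$, and $\nu\le\lambda$. Otherwise it equals $(a\sigma_\pi^2\lambda^{-5/4}\nu^{-3/4})^2\le10^{-24}\rho^{-4}$.

We use the standard inequality $\|y+\xi\|_q^2\le\|y\|_q^2+\langle\nabla\|y\|_q^2,\xi\rangle+(q-1)\|\xi\|_q^2$ for $q\ge2$ (see Dümbgen et al., 2010). If $\xi$ is the noise of a fresh call to $p$, and $y$ and the scalar $\alpha$ are determined before that call, it gives, conditionally on the past,

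$$\mathbb E\|y+\alpha\xi\|_q^2\le\|y\|_q^2+\alpha^2\sigma_\pi^2.\tag{6}$$

### A.2 Auxiliary lemmas

**Lemma 4.** For all $u,y\in\mathbb R^c$, $\pi\in\mathcal D$ and $\alpha\in\mathbb R$,

$$\varphi(u)\ge\langle\pi,u\rangle-\lambda\mathrm{KL}[\pi\|\hat\pi]+\tfrac\lambda2\|\pi-\pi(u)\|_1^2,\tag{7}$$

$$0\le\varphi(u+y)-\varphi(u)-\langle\pi(u),y\rangle\le\frac{\|y-\alpha\mathbf 1\|_\infty^2}{2\lambda}.\tag{8}$$

Moreover, $P_w(\cdot,e)$ is $L$-strongly convex and $3\kappa L$-smooth, with gradient

$$\nabla_\theta h\big(\theta,\pi(F(\theta)+e)\big)+2L(\theta-w).$$

*Proof.* By Pinsker's inequality, $\mathrm{KL}[\cdot\|\hat\pi]$ is $1$-strongly convex in $\ell_1$ on the simplex. This gives (7).

The left inequality in (8) follows by testing $\pi(u)$ in the definition of $\varphi(u+y)$. For the right one, apply (7) with $\pi'=\pi(u+y)$. The middle expression in (8) is then at most

$$\langle\pi'-\pi(u),\,y-\alpha\mathbf 1\rangle-\tfrac\lambda2\|\pi'-\pi(u)\|_1^2\le\frac{\|y-\alpha\mathbf 1\|_\infty^2}{2\lambda}.$$

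Thus $\nabla\varphi(u)=\pi(u)$, which gives the gradient formula.

Now take $u=F(\theta)+e$ and $y=F(\theta')-F(\theta)$. The entries of $y$ differ from each other by at most $2K\|\theta'-\theta\|$. For a suitable $\alpha$, the right side of (8) is therefore at most $K^2\|\theta'-\theta\|^2/(2\lambda)$. The function $\langle\pi(u),F(\cdot)\rangle$ is $L$-smooth. Hence the linearization error of $P_w(\cdot,e)$ lies between $\frac L2\|\theta'-\theta\|^2$ and $\frac12(3L+K^2/\lambda)\|\theta'-\theta\|^2$. ∎

**Lemma 5 (Tracking error).** Let $e_t=u_t-F(\theta_t)$. Then $e_{t+1}=(1-\eta)e_t+r_t+\xi_t$, where $r_t$ is determined before the two calls of Algorithm 1. Conditionally on the history at that moment, $\mathbb E\xi_t=0$ and $\mathbb E\|\xi_t\|_\infty^2\le2\omega_t^2\sigma_\pi^2$. Define

$$S_t=\frac2\lambda\,\mathbb E\Big[\frac{\|r_t\|_\infty^2}\eta+2\omega_t^2\sigma_\pi^2\Big].$$

There are numbers $H_t\ge\mathbb E\|e_t\|_\infty^2/\lambda$ such that

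$$H_0\le2\nu,\qquad H_{t+1}\le(1-\eta)H_t+S_t,\qquad S_t\le4\eta\nu+\frac{9L\sigma_\pi}{2\lambda\sqrt\eta}\,\mathbb E\|\delta_t\|^2 .$$

*Proof.* The recursion holds with $\xi_t$ equal to the combined noise of the two calls and

$$r_t=(1-\omega_t)F(\theta_t)+\omega_tF(\theta_t+\delta_t/\omega_t)-F(\theta_{t+1}).$$

The bound on $\xi_t$ follows by using (6) twice, since $0\le\omega_t-\eta\le\omega_t$.

Expand $r_t$ around $\theta_{t+1}$. The linear terms cancel, so $\|r_t\|_\infty\le\frac L2(1-\omega_t)\|\delta_t\|^2/\omega_t$. Either $\omega_t=1$ or $\omega_t\ge\|\delta_t\|/R$. In both cases,

$$\|r_t\|_\infty\le\tfrac12LR\|\delta_t\|,\qquad\omega_t^2\le\eta^2+\|\delta_t\|^2/R^2 .$$

Substituting $R^2=\sigma_\pi\sqrt\eta/L$ and using $\eta\sigma_\pi^2\le\lambda\nu$ gives the bound on $S_t$.

Split $e_t=e_t'+e_t''$, where

$$e_0'=0,\quad e'_{t+1}=(1-\eta)e_t'+r_t,\qquad e_0''=e_0,\quad e''_{t+1}=(1-\eta)e_t''+\xi_t .$$

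Put $H_t=\frac2\lambda\mathbb E[\|e_t'\|_\infty^2+\|e_t''\|_q^2]$. By convexity, $\|e_{t+1}'\|_\infty^2\le(1-\eta)\|e_t'\|_\infty^2+\|r_t\|_\infty^2/\eta$. By (6), $\mathbb E\|e''_{t+1}\|_q^2\le(1-\eta)\mathbb E\|e''_t\|_q^2+2\sigma_\pi^2\mathbb E\omega_t^2$. These give the recursion for $H_t$. Repeated use of (6) also gives $\mathbb E\|e_0\|_q^2\le\eta\sigma_\pi^2$, so $H_0\le2\nu$. ∎

**Lemma 6 (Shifted gap).** Write $\Psi=\Psi_w$. For all $\theta,e,y$, all $\alpha>0$ and every zero-mean random vector $\xi$:

- (a) $\Psi(\theta,e)\ge\frac L2\|\theta-\theta^*\|^2+\frac\lambda2\|\pi(F(\theta)+e)-\pi^*\|_1^2$;
- (b) $\Psi(\theta^*,e)\le\|e\|_\infty^2/(2\lambda)$;
- (c) $\mathbb E\Psi(\theta,e+\xi)\le\Psi(\theta,e)+\mathbb E\|\xi\|_\infty^2/(2\lambda)$;
- (d) $\Psi(\theta,e+y)\le(1+\alpha)\Psi(\theta,e)+(1+1/\alpha)\|y\|_\infty^2/(2\lambda)$.

*Proof.* The function $h(\cdot,\pi^*)+L\|\cdot-w\|^2$ is $L$-strongly convex. At $\theta^*$ it has value $P_w(\theta^*,0)$ and zero gradient. Combining this with (7) for $u=F(\theta)+e$ and $\pi=\pi^*$ gives (a).

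By (8),

$$\Psi(\theta,e+y)\le\Psi(\theta,e)+\langle\pi(F(\theta)+e)-\pi^*,y\rangle+\|y\|_\infty^2/(2\lambda).$$

Applying this at $(\theta^*,0)$ gives (b), and taking expectations with $y=\xi$ gives (c). By (a), the inner product is at most

$$\sqrt{2\Psi(\theta,e)/\lambda}\,\|y\|_\infty\le\alpha\Psi(\theta,e)+\|y\|_\infty^2/(2\alpha\lambda),$$

which gives (d). ∎

### A.3 Main lemmas

Fix the inputs of a run of Algorithm 2. Define the auxiliary sequences

$$x_t=\theta_t+\gamma\beta_1m_t/d_t,\qquad z_t=x_t+(\theta_t-x_t)/a .$$

For $t$ in epoch $k$, let $\Psi$ and $\theta^*$ refer to the anchor $w_k$, and put

$$Z_t=\frac\mu2\|z_t-\theta^*\|_{d_t}^2,\qquad V_t=(1-a)\Psi(x_t,e_t)+Z_t,\qquad U_t=\mathbb EV_t+H_t .$$

The potentials at the start and at the end of epoch $k$ are

$$A_k=U_{kM},\qquad B_k=(1-a)\,\mathbb E\Psi_{w_k}\big(w_{k+1},e_{(k+1)M}\big)+H_{(k+1)M}.$$

All these numbers are nonnegative. They are also finite. Indeed, the gradients and $r_t$ grow at most linearly, so all iterates have second moments by induction, and the potentials grow at most quadratically.

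**Lemma 7 (One step).** Let $\zeta_t=6aH_t+4S_t+s\sigma_\theta^2$. Then

$$U_{t+1}\le(1-a/2)U_t+\zeta_t,\tag{9}$$

where $U_{t+1}$ is replaced by $B_k$ if $t$ is the last step of epoch $k$. Moreover,

$$\mathbb E\|\delta_t\|^2\le12s\,(2U_t+s\sigma_\theta^2).\tag{10}$$

*Proof.* Let $z^+=z_t-(s/a)g_t/d_t$. By the definitions and Line 4,

$$\theta_t=(1-a)x_t+az_t,\qquad x_{t+1}=\theta_t-sg_t/d_t=(1-a)x_t+az^+.\tag{11}$$

Put $\Psi^+=\Psi(x_{t+1},e_t)$ and $Z^+=\frac\mu2\|z^+-\theta^*\|_{d_t}^2$.

*Step 1: the gradient step with a frozen shift.* Let $\mathbb E_t$ denote expectation given the history before Line 1. This history determines $d_t$, and $1\le d_t\le\sqrt\rho$. By Lemma 4, $\bar g:=\mathbb E_tg_t$ is exactly the gradient of $\Psi(\cdot,e_t)$ at $\theta_t$. We have

$$
\begin{aligned}
\mathbb E_t\Psi^+&\le\Psi(\theta_t,e_t)-s\|\bar g\|_{1/d_t}^2+\tfrac s2\mathbb E_t\|g_t\|_{1/d_t}^2,\\
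\Psi(\theta_t,e_t)&\le(1-a)\Psi(x_t,e_t)+a\Psi(\theta^*,e_t)+a\langle\bar g,z_t-\theta^*\rangle,\\
\mathbb E_tZ^+&=Z_t-a\langle\bar g,z_t-\theta^*\rangle+\tfrac s2\mathbb E_t\|g_t\|_{1/d_t}^2 .
\end{aligned}
$$

The first line uses smoothness and $3\kappa Ls\le1$. The second uses convexity and (11). The third expands the square and uses $\mu s=a^2$. Also, $\mathbb E_t\|g_t\|_{1/d_t}^2\le\|\bar g\|_{1/d_t}^2+\sigma_\theta^2$. Adding the three lines and applying Lemma 6(b) gives

$$\mathbb E[\Psi^++Z^+]\le\mathbb EV_t+\tfrac a2H_t+s\sigma_\theta^2.\tag{12}$$

*Step 2: momentum and the change of preconditioner.* Suppose $t$ is not the last step of its epoch. Then $x_{t+1}-x_t=-\gamma m_{t+1}/d_t$, and (11) gives $z^+-x_{t+1}=\frac{1-a}a(x_{t+1}-x_t)$. Since $\beta_1=(1-a)^2$,

$$z_{t+1}-x_{t+1}=-\frac{\gamma\beta_1m_{t+1}}{a\,d_{t+1}}=\chi\,(z^+-x_{t+1}),\qquad\chi:=\frac{(1-a)d_t}{d_{t+1}} .$$

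We have $d_{t+1}^2\ge\beta_2d_t^2\ge(1-a)^2d_t^2$, so every entry of $\chi$ lies in $(0,1]$. We also have $d_{t+1}^2-d_t^2\le(1-\beta_2)(\rho-1)\le2a(\rho-1)$. Therefore

$$d_{t+1}(1-\chi)=ad_t+(d_{t+1}-d_t)\le a\sqrt\rho+a(\rho-1)\le2a\rho .$$

Convexity of the square in each coordinate, followed by Lemma 6(a), gives

$$Z_{t+1}\le(1-a)Z^++\mu a\rho\|x_{t+1}-\theta^*\|^2\le(1-a)Z^++\tfrac a4\Psi^+.\tag{13}$$

*Step 3: the change of shift.* The point $x_{t+1}$ is determined before the calls of Algorithm 1. Apply Lemma 6(c) to $\xi_t$, and then Lemma 6(d) with $y=r_t-\eta e_t$ and $\alpha=a/4$. Since $\eta\le a$,

$$
\begin{aligned}
\mathbb E\Psi(x_{t+1},e_{t+1})
&\le(1+\tfrac a4)\mathbb E\Psi^++\frac5{a\lambda}\mathbb E\big[\eta^2\|e_t\|_\infty^2+\|r_t\|_\infty^2\big]+\frac{\sigma_\pi^2\,\mathbb E\omega_t^2}\lambda\\
&\le(1+\tfrac a4)\mathbb E\Psi^++5aH_t+\tfrac52S_t .
\end{aligned}\tag{14}
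$$

Note that $(1-a)(1+a/4)+a/4\le1-a/2$. Combining (12), (13) and (14),

$$\mathbb EV_{t+1}\le(1-\tfrac a2)\mathbb EV_t+\tfrac{11}2aH_t+\tfrac52S_t+s\sigma_\theta^2 .$$

Adding $H_{t+1}\le(1-\frac a2)H_t+\frac a2H_t+S_t$ proves (9). At the last step of an epoch, $x_{t+1}=w_{k+1}$ and $B_k$ has no $Z$-term. The same argument then applies without (13).

*Step 4: the step length.* By (11), $\delta_t=a(z_{t+1}-x_{t+1})+a(z^+-z_t)$. We have $\|z_{t+1}-x_{t+1}\|\le\|z^+-x_{t+1}\|$, by Step 2 or because the left side vanishes at a reset. Hence

$$\|\delta_t\|\le a\big(2\|z^+-\theta^*\|+\|x_{t+1}-\theta^*\|+\|z_t-\theta^*\|\big).$$

By the Cauchy–Schwarz inequality, Lemma 6(a) and $\mu\le L$, this gives $\|\delta_t\|^2\le12s(Z^++\Psi^++Z_t)$. Now (12) yields (10). ∎

**Lemma 8 (One run).** Algorithm 2 has the following guarantees.

1. If $N=1$, then $\mathbb E\,\mathrm{gap}_{w_0}(\theta_M)\le\frac14\mathrm{gap}_{w_0}(\theta_0)+1000\nu$.
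2. If $w_0=\theta_0=\theta^0$, then $\frac1N\sum_{k<N}\mathbb E\,\mathrm{gap}_{w_k}(w_k)\le2\Delta_\Phi/N+1470\nu$.

*Proof.* Let $T=NM$. Sums below run over $t<T$ or $k<N$. Lemma 5, (10) and (5) give

$$S_t\le4\eta\nu+432\rho\,\frac{a^2\sigma_\pi}{\lambda\sqrt\eta}\,(2U_t+\nu)\le\eta\Big(5\nu+\frac{U_t}{1000}\Big).$$

Unrolling the recursion for $H_t$ gives $H_t\le5\nu+10^{-3}\sum_{j<t}\eta(1-\eta)^{t-1-j}U_j$. Hence $\sum H_t\le5\nu T+10^{-3}\sum U_t$. Since $\eta\le a$ and $s\sigma_\theta^2\le a\nu$,

$$\sum\zeta_t\le51a\nu T+\frac a{100}\sum U_t .$$

Telescoping (9) within each epoch gives $a\sum U_t\le2\sum A_k+2\sum\zeta_t$. Substituting this and using $aT\le9N$, we get

$$\sum\zeta_t\le470N\nu+\frac1{49}\sum A_k .$$

Iterating (9) over epoch $k$ bounds $B_k$ by $e^{-4}A_k$ plus the sum of $\zeta_t$ over that epoch. Since $e^{-4}+\frac1{49}<\frac1{25}$,

$$\sum B_k\le\frac1{25}\sum A_k+470N\nu.\tag{15}$$

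Next we compare the potentials with true gaps. At the start of an epoch, $x_t=z_t=\theta_t$, so $Z_t\le\frac18\Psi(\theta_t,e_t)$ by Lemma 6(a). Applying Lemma 6(d) with $\alpha=1$ and with $\alpha=\frac12$, respectively, gives

$$A_k\le3\,\mathbb E\,\mathrm{gap}_{w_k}(\theta_{kM})+3H_{kM},\qquad\mathbb E\,\mathrm{gap}_{w_k}(w_{k+1})\le2B_k.\tag{16}$$

For $N=1$, (15) and (16) give $\mathbb E\,\mathrm{gap}_{w_0}(\theta_M)\le\frac6{25}(\mathrm{gap}_{w_0}(\theta_0)+2\nu)+940\nu$. This proves the first claim.

For the second claim, $\theta_{kM}=w_k$ for every $k$. Put $\mathcal G=\sum_k\mathbb E\,\mathrm{gap}_{w_k}(w_k)$. By definition,

$$\mathrm{gap}_{w_k}(w_k)\le\Phi(w_k)-\Phi(w_{k+1})+\mathrm{gap}_{w_k}(w_{k+1}),$$

so $\mathcal G\le\Delta_\Phi+2\sum B_k$. We have $H_0\le2\nu$, and $H_{kM}\le B_{k-1}$ for $k\ge1$. Therefore

$$\sum A_k\le3\mathcal G+6\nu+3\sum B_k\le3\Delta_\Phi+6\nu+9\sum B_k .$$

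Inserting this in (15) gives $\sum B_k\le\frac3{16}\Delta_\Phi+735N\nu$. Hence $\mathcal G\le2\Delta_\Phi+1470N\nu$. ∎

### A.4 Proof of Theorem 1

All levels $\nu_j=2^{-j}\nu$ are at most $\lambda$, so Lemma 8 applies to every run. Its second part gives $\mathbb E\,\mathrm{gap}_w(w)\le2000\nu$. Apply its first part conditionally on the inputs of each cool-down run. By induction,

$$\mathbb E\,\mathrm{gap}_w(\hat\theta_j)\le\tfrac14\cdot2000\nu_{j-1}+1000\nu_j=2000\nu_j .$$

In particular, $\mathbb E\,\mathrm{gap}_w(\hat\theta)\le2000\nu/\kappa$.

We have $\nabla\Phi(\hat\theta)=\nabla_\theta P_w(\hat\theta,0)-2L(\hat\theta-w)$. Smoothness and strong convexity give

$$\|\nabla_\theta P_w(\hat\theta,0)\|^2\le6\kappa L\,\mathrm{gap}_w(\hat\theta),\qquad L\|\hat\theta-w\|^2\le4\,\mathrm{gap}_w(\hat\theta)+4\,\mathrm{gap}_w(w).$$

Consequently, $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le(12+64)\cdot2000\,L\nu\le\varepsilon^2$.

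It remains to count the calls. A run with $N$ epochs makes $3NM+\lceil1/\eta\rceil$ calls. At level $\nu_j$, this is

$$O\left(N\Big(\sqrt\kappa+\frac{\sigma_\theta^2}{L\nu_j}+\frac{\sigma_\pi^2}{\lambda^{5/4}\nu_j^{3/4}}\Big)+\frac{\sigma_\pi^2}{\lambda\nu_j}\right).$$

In the main run, $j=0$ and $N\le1+\Delta_\Phi/\nu$. The part proportional to $\Delta_\Phi$ gives the first three terms of (3). Since $\nu_j\le\lambda$, all remaining calls number

$$O\left(\sum_{j=0}^J\Big(\sqrt\kappa+\frac{\sigma_\theta^2}{L\nu_j}+\frac{\sigma_\pi^2}{\lambda\nu_j}\Big)\right).$$

As $2^J\le2\kappa$, this gives the last two terms of (3). ∎

## Appendix B. The Lower Bound

The notation of this appendix is independent of Algorithms 1 and 2 and of Appendix A.

### B.1 Definitions

Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The letter $C$ denotes constants that depend only on $S$. Let $m=c/2$ and $\bar\varepsilon=24\varepsilon$, and put

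$$
r=\frac{C_1\bar\varepsilon}L,\quad\delta=C_2\sqrt{\lambda r\bar\varepsilon},\quad y_0=\frac\delta{8\lambda},\quad
R=\max\Big\{C_3\sqrt{\frac\delta L},\ \frac{\varsigma y_0}{\sqrt m\,\sigma_\theta}\Big\},\quad N=\Big\lfloor\frac{\Delta_\Phi}{3\bar\varepsilon R}\Big\rfloor .
$$

The constants $C_1,C_2,C_3$ are fixed below, and $C_0$ is chosen last. Both $y_0$ and $(r/R)^2$ are $O(\varepsilon/\sqrt{\lambda L})$. For large $C_0$, the hypotheses of Theorem 2 therefore ensure that $y_0\le\frac12$, that $r/R$ is smaller than any constant we need, and that $N\ge1$.

**Hidden parameters.** These are keys $b_1,\dots,b_N\in\{\pm1\}^m$ and unit vectors $v_1,\dots,v_N\in\{\pm d_0^{-1/2}\}^{d_0}$, where $d_0$ is large.

**Losses.** The variable is $\theta=(x,z_1,\dots,z_N)\in\mathbb R^m\times(\mathbb R^{d_0})^N$, and $\theta^0=0$. Put $X=\sqrt m\,x/r$. Progress along corridor $t$ is measured by

$$s_t=\langle v_t,z_t\rangle-\tfrac12\sqrt{r^2+\|z_t\|^2}.$$

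The following weights select the first unfinished corridor, and $B$ is its key:

$$o_t=S(2-2s_t/R),\quad Q_t=S(1-o_1-\dots-o_t),\quad Q_0=1,\quad w_t=Q_{t-1}-Q_t,\quad B=\sum_{t=1}^Nw_tb_t .$$

Note that $w_t\ge0$ and $\sum_tw_t\le1$. Define

$$\mathrm{cor}_t(x)=\frac1m\sum_{j=1}^mb_{t,j}\tanh X_j,\qquad O_t=S(6\,\mathrm{cor}_t-1),\qquad\Lambda(s)=\int_0^sS(u/r)\,S(2-u/R)\,du .$$

Door $t$ is closed ($O_t=0$) when $\mathrm{cor}_t\le\frac16$, and open ($O_t=1$) when $\mathrm{cor}_t\ge\frac13$. The function $\Lambda$ is nondecreasing, vanishes on $(-\infty,0]$, has slope $1$ on $[r,R]$, and is at most $2R$.

The groups are indexed by pairs $(j,\pm)$ with $j\le m$. Their losses are

$$F_{j,\pm}=f\pm A_j,\qquad A_j=\delta(X_j-B_j),$$

$$f=\bar\varepsilon\sum_{t=1}^N\Big[\tfrac14\big(\sqrt{r^2+\|z_t\|^2}-r\big)-\Lambda(s_t)-5r\,w_tO_t\arctan(s_t/r)\Big].$$

We call the last summand in the bracket the $t$-th door term.

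**Uncertainty set.** Let $\hat\pi$ be uniform, and let $\mathcal D=\{\pi\in\Delta_{c-1}:|c\pi_i-1|\le y_0\text{ for all }i\}$. For $\pi\in\mathcal D$, put $y_j=m(\pi_{j,+}-\pi_{j,-})\in[-y_0,y_0]$. Then

$$\nabla_\theta h(\theta,\pi)=\nabla f+\frac1m\sum_{j=1}^my_j\nabla A_j.\tag{17}$$

**Oracle.** Let $I(\theta)$ be the first $t$ with $s_t\le0$, or $\infty$ if there is none. If $I(\theta)=t$ is finite and $\nabla Q_{t-1}(\theta)\ne0$, let $\iota(\theta)$ be the unit vector along $\nabla Q_{t-1}(\theta)$. Otherwise let $\iota(\theta)=0$. The oracle returns

$$g=\nabla_\theta h(\theta,\pi)+\sigma_\theta\,\zeta\,\iota(\theta),\qquad p=F(\theta)+\varsigma\,\xi,$$

where $\zeta\in\mathbb R$ and $\xi\in\mathbb R^c$ are fresh independent standard Gaussians. The Gaussian moment bound $(\mathbb E|\xi_i|^q)^{2/q}\le q-1$ gives $\mathbb E\|\xi\|_q^2\le(q-1)c^{2/q}$. So Assumption 3 holds.

### B.2 Auxiliary lemmas

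**Lemma 9.** Let primes denote derivatives along any unit direction. Then $\sum_t|w_t'|\le C/R$ and $\sum_t|w_t''|\le C/R^2$. In particular, $\|\nabla Q_t\|\le C/R$, $\|\nabla B_j\|\le C/R$ and $\|\nabla^2B_j\|\le C/R^2$.

*Proof.* We have $\|\nabla s_t\|\le\frac32$ and $\|\nabla^2s_t\|\le\frac12(r^2+\|z_t\|^2)^{-1/2}$. The derivatives of $o_t$ vanish unless $s_t\ge R/2$, and in that case $\|z_t\|\ge R$. Hence $\|\nabla^2o_t\|\le C/R^2$ everywhere. A nonnegative function with this Hessian bound satisfies $\|\nabla o_t\|\le C\sqrt{o_t}/R$.

Let $\Sigma_t=o_1+\dots+o_t$. At the given point, let $k$ be the first index with $\Sigma_k\ge1$, or $k=N$ if there is none. Then $\Sigma_k\le2$, and $w_t'=w_t''=0$ for $t>k$. Let $e_t$ be the $z_t$-block of the direction. By the Cauchy–Schwarz inequality,

$$\sum_{t\le k}|o_t'|\le\frac CR\sum_{t\le k}\sqrt{o_t}\,\|e_t\|\le\frac CR,\qquad\sum_{t\le k}|o_t''|\le\frac C{R^2}\sum_t\|e_t\|^2\le\frac C{R^2}.$$

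So the sequence of triples $(\Sigma_t,R\Sigma_t',R^2\Sigma_t'')$, for $0\le t\le k$, starts at the origin and has total variation at most $C$. By the chain rule, $RQ_t'$ and $R^2Q_t''$ are fixed smooth functions of this triple. They therefore also have total variation at most $C$, which is the claim. ∎

**Lemma 10.** The instance satisfies Assumptions 1 and 2.

*Proof.* The functions $\mathrm{cor}_t$, $O_t$ and $\arctan(s_t/r)$ are bounded by $C$, their gradients by $C/r$, and their Hessians by $C/r^2$. By the product rule, Lemma 9 and $r\le R$, the door terms together contribute at most $C\bar\varepsilon/r$ to $\|\nabla^2f\|$. The rest of $f$ has a block-diagonal Hessian with the same bound. Thus

$$\|\nabla^2F_{j,\pm}\|\le C\bar\varepsilon/r+C\delta/R^2\le L$$

once $C_1$ and $C_3$ are large. Next, $\|\nabla A_j\|\le\delta\sqrt m/r+C\delta/R=O(\sqrt{m\lambda L})$. This is at most $K$ for large $C_0$, so Assumption 2 holds.

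Testing $\pi=\hat\pi$ gives $\Phi\ge f\ge-2\bar\varepsilon RN-8\bar\varepsilon r$. Also, $\Phi(0)\le8\bar\varepsilon r+\delta y_0$. Since $\delta y_0=C_2^2\bar\varepsilon r/8$ and $r/R$ is small, the initial gap is at most $3\bar\varepsilon RN\le\Delta_\Phi$. ∎

**Lemma 11.** If $|X_j-B_j|\ge\frac12$, then the maximizer of $h(\theta,\cdot)$ over $\mathcal D$ has $|y_j|=y_0$.

*Proof.* Subtract the common term $f$ from all losses. By symmetry, assume that $A_j\ge\delta/2$. Then $A_j\ge4\lambda y_0>\lambda\log\frac{1+y_0}{1-y_0}$.

Suppose that $\pi_{j,+}$ is below its upper bound. Moving a little mass to it from any group with nonpositive loss would increase $h$. So all such groups are at their lower bound. There are at least $m$ of them, so the total mass is less than $1$, a contradiction. The mirror argument shows that $\pi_{j,-}$ is at its lower bound. ∎

**Lemma 12.** If $s_N\le0$, then $\|\nabla\Phi(\theta)\|\ge2\varepsilon$.

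*Proof.* The gradient of $\Phi$ is (17) at the maximizing $\pi$. Put $\varrho_t=\sqrt{r^2+\|z_t\|^2}$ and $n_t=z_t/\varrho_t$. Then $\nabla_{z_t}\Phi$ equals

$$D_t:=-\alpha_t\big(v_t-\tfrac12n_t\big)+\tfrac{\bar\varepsilon}4n_t,\qquad\alpha_t:=\bar\varepsilon\Big(\Lambda'(s_t)+\frac{5w_tO_t}{1+s_t^2/r^2}\Big)\ge0,$$

plus the terms that come from differentiating the weights $w_k$. By Lemma 9, those terms have norm at most $C(\bar\varepsilon r+\delta y_0)/R\le\bar\varepsilon/12$. Since $\bar\varepsilon/12=2\varepsilon$, the lemma holds whenever $\|D_t\|\ge\bar\varepsilon/6$ for some $t$. This happens in two situations.

(i) *If $\alpha_t\ge\bar\varepsilon$,* then $\langle D_t,-v_t\rangle\ge\alpha_t/2-\bar\varepsilon/4\ge\bar\varepsilon/4$.

(ii) *If $s_t\le-2r$,* then $\|z_t\|\ge r$, so $\|n_t\|\ge1/\sqrt2$. Moreover,

$$\langle v_t,n_t\rangle=\frac12+\frac{s_t}{\varrho_t}\le\frac12-\frac{r^2}{2\varrho_t^2}=\frac12\|n_t\|^2 .$$

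Hence $\langle D_t,n_t\rangle\ge\frac{\bar\varepsilon}4\|n_t\|^2$, and $\|D_t\|\ge\bar\varepsilon/6$.

If some $s_t$ lies in $[r,R]$, then (i) applies. Otherwise, let $t$ be the first index with $s_t<r$. All earlier $s_k$ exceed $R$, so $w_t=1$ and $B=b_t$. By (ii), we may assume that $s_t\in[-2r,r]$.

Suppose that fewer than $m/16$ coordinates satisfy $|X_j-b_{t,j}|\ge\frac12$. Then $\mathrm{cor}_t\ge\frac{15}{16}\tanh\frac12-\frac1{16}>\frac13$. So $O_t=1$, and (i) applies.

In the remaining case, Lemma 11 gives $\|y\|\ge y_0\sqrt m/4$. Since $\|\nabla_xf\|\le C\bar\varepsilon$, formula (17) yields

$$\|\nabla_x\Phi\|\ge\frac{\delta\|y\|}{r\sqrt m}-C\bar\varepsilon\ge\Big(\frac{C_2^2}{32}-C\Big)\bar\varepsilon\ge\bar\varepsilon$$

once $C_2$ is large. ∎

### B.3 Proof of Theorem 2

Draw all $b_t$ and $v_t$ independently and uniformly. Let $n_0=\varsigma^2/(C_4\delta^2)$, where $C_4$ is a large constant fixed before $C_0$, and let $n=\lfloor Nn_0/2\rfloor$. Count the output as a final query. We show that, with probability at least $\frac12$, the first $n$ queries all satisfy $s_N\le0$.

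*Step 1: a simulated oracle.* For $t\le N$, define the $t$-th truncated instance as follows. For all $k\ge t$, replace $o_k$ by $1$, and delete $\Lambda(s_k)$ and the $k$-th door term. In the oracle, replace $I$ by $\min\{I,t\}$. This oracle depends only on $b_1,\dots,b_t$ and $v_1,\dots,v_{t-1}$. The key $b_t$ enters only through the summand $Q_{t-1}b_t$ of $B$.

The simulation starts in stage $1$. If a query made in stage $t$ has $\mathrm{cor}_t>\frac16$, the stage becomes $t+1$. Each query is answered by the truncated instance of the updated stage. The simulation stops on reaching stage $N+1$.

Call a query made in stage $t$ *lucky* if $s_k>0$ for some $k\ge t$. At a query that is not lucky, the following hold:

- for $k\ge t$, we have $o_k\equiv1$ near the query and $\Lambda(s_k)=\Lambda'(s_k)=0$;
- for $k>t$, we have $w_k\equiv0$ near the query;
- $I\le t$;
- if the stage does not change, then $O_t=0$ and $\nabla O_t=0$.

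Hence, with the same noise, the simulated and true replies agree until the first lucky query.

The queries made in stages up to $k$ do not depend on $v_k$. The event $s_k>0$ requires $\langle v_k,z_k\rangle>\|z_k\|/2$, which has probability at most $e^{-d_0/8}$ by Hoeffding's inequality. So the probability of a lucky query among the first $n$ is at most $nNe^{-d_0/8}$. We choose $d_0$ so that this is at most $\frac14$.

*Step 2: each stage is long.* Condition on the algorithm's seed, on all $v_k$, on $b_1,\dots,b_{t-1}$, and on the simulation up to the moment it enters stage $t$, before the pending reply. The key $b_t$ is still uniform.

Let $\mathbb P$ be the joint law of $b_t$ and the next $\lfloor n_0\rfloor$ replies when all of them come from the $t$-th truncated instance. Let $\mathbb P_0$ be the same law when $b_t$ is replaced by $0$ in the replies. Let $\mathcal E$ be the event that one of the next $\lfloor n_0\rfloor$ queries has $\mathrm{cor}_t>\frac16$. Then $\mathbb P(\mathcal E)$ is the conditional probability that stage $t$ ends within $n_0$ queries.

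Under $\mathbb P_0$, the queries are independent of $b_t$. Hoeffding's inequality and the lower bound on $c$ give

$$\mathbb P_0(\mathcal E)\le n_0e^{-m/72}\le e^{-m/144}.$$

Given $b_t$ and a query, the replies under the two laws are Gaussian with the same covariance. The means of $p$ differ by a vector of squared norm at most $2m\delta^2$. By (17), the means of $g$ differ by

$$-\frac\delta m\langle y,b_t\rangle\nabla Q_{t-1},$$

whose norm is at most $C\delta y_0/R$. This vector is parallel to the noise direction if $I\ge t$. If $I<t$, it vanishes, because $o_I\equiv1$ near the query. The chain rule for KL divergence and the definition of $R$ now give

$$\mathrm{KL}[\mathbb P\|\mathbb P_0]\le n_0\Big(\frac{m\delta^2}{\varsigma^2}+\frac{C\delta^2y_0^2}{R^2\sigma_\theta^2}\Big)\le\frac{Cm}{C_4}.$$

Data processing applied to the indicator of $\mathcal E$ gives $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}[\mathbb P\|\mathbb P_0]+\log2$. Therefore

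$$\mathbb P(\mathcal E)\le144\Big(\frac C{C_4}+\frac{\log2}m\Big)\le\frac18$$

for large $C_4$ and $C_0$.

*Step 3: counting stages.* The expected number of stages that end within $n_0$ queries is at most $N/8$. To finish all $N$ stages in $n$ queries, at least $N/2$ of them must end that quickly. By Markov's inequality, this has probability at most $\frac14$.

Thus, with probability at least $\frac12$, the simulation does not finish within $n$ queries and none of these queries is lucky. On this event the true run coincides with the simulation, and its output has $s_N\le0$. Lemma 12 gives $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge2\varepsilon^2$. This holds on average over the hidden parameters, so it holds for some fixed choice of them.

Finally, $Nn_0$ is of order $\Delta_\Phi\varsigma^2/(\varepsilon R\delta^2)$, and $\delta$ is of order $\varepsilon\sqrt{\lambda/L}$. The two entries of the maximum that defines $R$ give the two entries of the minimum in (4). ∎

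### B.4 Proof of Corollary 3

For $\lambda=\varepsilon^\alpha$, we have $\kappa=O(\varepsilon^{-\alpha})$. Since $2+2\alpha\le\frac72+\frac{5\alpha}4$ for $\alpha\le2$, the bound (3) is $O(\varepsilon^{-4}+\varepsilon^{-7/2-5\alpha/4})$, uniformly in $q$. The lower bound $\Omega(\varepsilon^{-4})$ is that of Arjevani et al. (2023). The first and third hypotheses of Theorem 2 hold for small $\varepsilon$, so it remains to choose $c$ and $q$.

For part 1, take $q=2$ and the smallest admissible $c$, which is of order $\log(1/\varepsilon)$. Then $\varsigma^2=\sigma_\pi^2/c$, and (4) is of order

$$\min\big\{\varepsilon^{-7/2-5\alpha/4}/\log(1/\varepsilon),\ \varepsilon^{-4-\alpha/2}\big\}.$$

The exponent $\frac72+\frac{5\alpha}4$ exceeds $4$ exactly when $\alpha>\frac25$. It is at most $4+\frac\alpha2$ exactly when $\alpha\le\frac23$.

For part 2, take the largest admissible $c$, which is of order $\varepsilon^{-\alpha}$, and take $q=\log c$. Then $\varsigma$ is of order $1/\log(1/\varepsilon)$. Up to logarithmic factors, (4) is $\min\{\varepsilon^{-7/2-5\alpha/4},\varepsilon^{-4-\alpha}\}$. The first entry is the smaller one for $\alpha<2$. ∎
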